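# Exact Contextual Representations of Word Problems of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact Contextual Binary Feature Grammar (CBFG) is a grammar whose features are contexts of the language it defines. Clark, Eyraud and Habrard observed that the MIX language, a word problem of $\mathbb Z^2$, has no such grammar, but acquires one when auxiliary sublanguages are added. We ask which groups can be treated in this way, if the enlarged language, which we call a *scaffold*, must not distinguish strings that represent the same element. We construct an exact scaffold from finitely many subgroups for every finitely generated group that virtually embeds in a right-angled Artin group or in Thompson's group $V$. In particular, these groups have conjunctive word problems. Conversely, an exact scaffold that is ultimately periodic along the powers of every string rules out distorted cyclic subgroups. If it is built from cosets by Boolean operations, then also central elements of infinite order virtually split off, and subgroups with property (T) are torsion. For scaffolds built from cosets, this settles the question for nilpotent groups, Baumslag–Solitar groups and closed geometric 3-manifold groups.

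**Keywords:** distributional learning, contextual binary feature grammar, conjunctive grammar, word problem

## 1. Introduction

Distributional learning relies on grammars whose parts can be observed in the language. The exact CBFGs of Clark, Eyraud and Habrard (2010) are a strict form of this idea: a string receives the feature $(l,r)$ precisely when it can occur between $l$ and $r$. Such a grammar has no private non-terminals. Every auxiliary notion it uses must be displayed by the language, and must then be generated by the same grammar.

Their example of a non context-free language shows the effect. The strings with equally many $a$'s, $b$'s and $c$'s have no exact CBFG. One appears when the strings with $|w|_a=|w|_b$ and those with $|w|_a=|w|_c$ are added, each kind with its own end marker. In algebraic terms, the word problem of $\mathbb Z^2$ is held up by two subgroups of $\mathbb Z^2$. Here the process stops at once, since the added languages are context-free. In another group each added language may need further support. *For which groups does a finite, self-supporting system of subsets exist?*

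Word problems are a classical test for grammatical formalisms. They are context-free exactly for the virtually free groups (Muller and Schupp, 1983), and context-free subgroup membership was studied by Ceccherini-Silberstein and Woess (2012). The word problem of $\mathbb Z^2$ is multiple context-free (Salvati, 2015), but those of hyperbolic 3-manifold groups and of many right-angled Artin groups are not (Gilman et al., 2018). The word problem of Thompson's group $V$ has a context-free complement (Lehnert and Schweitzer, 2007), but is not a finite intersection of context-free languages (Brough, 2014). On the side of learning, Yoshinaka (2019) showed that every exact CBFG falls within a hierarchy of classes of conjunctive grammars, each learnable from positive data and membership queries. We know of no earlier study of exact CBFGs for groups.

Section 3 defines scaffolds and reduces the construction of an exact one to a property of a group action. Section 4 establishes this property for the groups that virtually embed in a right-angled Artin group or in $V$. These include surface groups, Coxeter groups and closed hyperbolic 3-manifold groups. Even the consequence that all these word problems are conjunctive appears to be new.

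Section 5 gives obstructions, under a periodicity assumption on the scaffold or the stronger assumption that it is built from cosets. They resemble the known obstructions to proper actions on CAT(0) cube complexes (Niblo and Roller, 1998; Haglund, 2007), but are derived from the grammar alone. Section 6 combines the two directions for several families of groups. We do not obtain a characterisation valid for all groups.

## 2. Basic Definitions and Notations

We write $\lambda$ for the empty string. A *context* over an alphabet $\Gamma$ is a pair $\kappa=(l,r)$ of strings, and $\kappa\odot w=lwr$. For a language $L\subseteq\Gamma^+$ and a set of contexts $F$, let $F_L(w)=\{\kappa\in F\mid \kappa\odot w\in L\}$. The next two definitions are due to Clark et al. (2010).

**Definition 1** *A CBFG $\mathcal G$ consists of a finite set $F$ of contexts, called features, with $(\lambda,\lambda)\in F$, lexical rules $F_0\to a$, and productions $F_0\to F_1F_2$, where $F_i\subseteq F$ and $a\in\Gamma$. We set $f_{\mathcal G}(\lambda)=\emptyset$. For a letter $a$, $f_{\mathcal G}(a)$ is the union of the left sides of its lexical rules. For $|w|\ge2$, $f_{\mathcal G}(w)$ is the union of the sets $F_0$ over all productions $F_0\to F_1F_2$ and all cuts $w=uv$ into non-empty strings with $F_1\subseteq f_{\mathcal G}(u)$ and $F_2\subseteq f_{\mathcal G}(v)$. The language of $\mathcal G$ is $\{w\mid(\lambda,\lambda)\in f_{\mathcal G}(w)\}$.*

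**Definition 2** *A CBFG $\mathcal G$ with language $L$ is exact if $f_{\mathcal G}(w)=F_L(w)$ for every string $w$.*

Throughout, $G$ is a group and $\Sigma$ is a non-empty finite subset of $G$, closed under inverses, which we also use as an alphabet. A string $w\in\Sigma^*$ has a *value* $\overline w\in G$ and a formal inverse $w^{-1}$. When $\Sigma$ generates $G$, the *word problem* is $\{w\in\Sigma^+\mid\overline w=1\}$, and the *Cayley graph* joins each $x\in G$ to $xa$ for $a\in\Sigma$. A *coset* is a set $Hh$ with $H$ a subgroup. Translates and inverses of cosets are cosets. A group has a property *virtually* if a subgroup of finite index has it.

## 3. Scaffolds and Frames

A word problem on its own offers very little to an exact CBFG. Each feature holds of the strings with one particular value, so conjunctions of features add nothing, and the grammar reduces to a context-free one. The group is then virtually free. For any other group the language has to be enlarged.

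### 3.1 Scaffolds

We require the enlarged language to speak only about group elements. Otherwise one could simply display the non-terminals of an arbitrary grammar.

**Definition 3** *Let $\Sigma$ generate $G$ and let $\Gamma\supseteq\Sigma$. A language $L\subseteq\Gamma^+$ is a scaffold for $G$ if:*

- *any two strings of $\Sigma^+$ with the same value have the same contexts in $L$;*
- *one of the sections $X_\kappa=\{\overline w\mid w\in\Sigma^+,\ \kappa\odot w\in L\}$ is equal to $\{1\}$.*

*A scaffold is exact if it is the language of an exact CBFG.*

**Definition 4** *A scaffold $L$ is tame if $\{k\ge1\mid\kappa\odot\gamma^k\in L\}$ is ultimately periodic for every context $\kappa$ and every $\gamma\in\Sigma^+$. It is a coset scaffold if every section is a finite Boolean combination of cosets.*

Coset scaffolds are tame, because $\{k\in\mathbb Z\mid g^k\in Hh\}$ is empty, a singleton or a residue class.

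Our constructions use scaffolds of the same shape as the MIX example. For subgroups $H_0=\{1\},H_1,\dots,H_m$ and new letters $\#_i,\#_i'$, let

$$L(H_0,\dots,H_m)=\bigcup_{i=0}^m\Big(\{w\#_i\mid w\in\Sigma^+,\ \overline w\in H_i\}\cup\{\#_i\#_i'\}\Big).$$

The strings $\#_i\#_i'$ serve only to identify the markers. Every section is empty or a coset, so this is a coset scaffold.

### 3.2 Frames

Let $G$ act on the right on a set $\Omega$, with strings acting through their values. A coset of a stabiliser has the form $\{h\mid ph=q\}$. We can therefore think of the features of a string as a record of what it does to a finite set $B\subseteq\Omega$. This record may also determine what the string does to other points.

Put $B_u=\{p\in B\mid pu\in B\}$. We say that $u$ *carries* a point $p\in\Omega$ if every element of $G$ that fixes $B_u$ pointwise also fixes $p$. In particular, $u$ carries every point of $B_u$.

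**Definition 5** *A finite set $B\subseteq\Omega$ is a frame for $\Sigma$ if:*

- *(F1) only the identity fixes $B$ pointwise;*
- *(F2) whenever $w\in\Sigma^+$, $|w|\ge2$ and $p\in B_w$, there is a cut $w=uv$ into non-empty strings such that $u$ carries $p$ and $v$ carries $pu$.*

*The group $G$ is framed if for every $\Sigma$, generating or not, some action of $G$ has a frame for $\Sigma$.*

Adjoining to $\Omega$ and $B$ a point $*$ fixed by all of $G$ preserves both conditions.

**Lemma 6** *If $\Sigma$ generates $G$ and has a frame, then $L(H_0,\dots,H_m)$ is exact for some subgroups $H_0=\{1\},H_1,\dots,H_m$.*

**Proof** Let $B$ be a frame containing $*$. Take $H_0=\{1\}$ and the stabilisers $H_p$ of the points $p\in B$, and let $L$ be the resulting language.

For $p,q\in B$ in the same orbit, choose $r\in\Sigma^*$ with $qr=p$, taking $r=\lambda$ if $p=q$. Write $[p,q]$ for the context $(\lambda,r\#_p)$. It accepts exactly the strings $w\in\Sigma^+$ with $pw=q$. Let $F$ consist of these contexts, of $(\lambda,\lambda)$, and of all $(\lambda,\#_i')$ and $(\#_i,\lambda)$. The last two accept only $\#_i$ and $\#_i'$ respectively.

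The lexical rules are $F_L(a)\to a$ for all letters $a$. The productions are

$$\begin{aligned}
\{(\lambda,\lambda)\}&\to\{[p,p]\}\ \{(\lambda,\#_p')\},\\
\{(\lambda,\lambda)\}&\to\{[p,p]\mid p\in B\}\ \{(\lambda,\#_0')\},\\
\{(\lambda,\lambda)\}&\to\{(\lambda,\#_i')\}\ \{(\#_i,\lambda)\},\\
\{[p,q]\}&\to F_L(u)\ F_L(v).
\end{aligned}$$

The last kind is included whenever $u,v\in\Sigma^+$, $puv=q$, $u$ carries $p$ and $v$ carries $pu$. There are finitely many productions since $F$ is finite.

Every production is sound: if two strings occur in the contexts on its right side, their concatenation occurs in the context on its left side. For the first three kinds this is immediate, using (F1) for the second. For the last kind, suppose that $F_L(u')\supseteq F_L(u)$ and $F_L(v')\supseteq F_L(v)$. The feature $[*,*]$ shows that $u',v'\in\Sigma^+$. The value of $u'u^{-1}$ fixes $B_u$ pointwise, hence fixes $p$, and so $pu'=pu$. Likewise $(pu)v'=(pu)v$. Thus $pu'v'=q$.

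Conversely, every feature in $F_L(w)$, for $|w|\ge2$, is supplied by a production at some cut. For $(\lambda,\lambda)$ we cut before the last letter, and for $[p,q]$ we use (F2). Since $F_L(\lambda)=\emptyset$, induction on $|w|$ gives $f_{\mathcal G}=F_L$. ■

### 3.3 An Example

Let $G=\mathbb Z^2$ and $\Sigma=\{a^{\pm1},b^{\pm1}\}$. Let $\Omega$ consist of two copies of $\mathbb Z$, translated by the exponent sums of $a$ and of $b$. Let $B$ contain $0$ and $1$ from each copy. A string carries all the points of a copy if its exponent sum for that copy lies in $\{-1,0,1\}$.

Suppose that $w$ has such a sum $e$. Cutting after the first letter satisfies (F2) unless $e=\pm1$ and that letter contributes $-e$. In that case some proper non-empty prefix has sum $0$, and we cut there. Lemma 6 thus recovers the MIX construction, up to the choice of generators and markers.

## 4. Building Frames

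In this example, a point that strays far from $B$ can be replaced by another point with the same stabiliser. In general no single replacement exists, and the stray point has to be determined by several others together. Conjunction is then used throughout the derivation.

### 4.1 Subgroups and Finite Extensions

**Lemma 7** *Subgroups of framed groups are framed, and virtually framed groups are framed.*

**Proof** For a subgroup, restrict the action.

Now let $G$ be framed and of finite index in $G'$. Let $T\ni1$ be a set of representatives of the right cosets of $G$. For $\tau\in T$ and $h\in G'$, write $\tau h=c(\tau,h)(\tau\cdot h)$ with $c(\tau,h)\in G$ and $\tau\cdot h\in T$. Given $\Sigma'\subseteq G'$, the set $\Sigma=\{c(\tau,a)\mid\tau\in T,\ a\in\Sigma'\}$ is finite and closed under inverses. Take a frame $B\subseteq\Omega$ for it, with $*\in B$. Let $G'$ act on $\Omega\times T$ by $(p,\tau)h=(p\,c(\tau,h),\tau\cdot h)$, and put $B'=B\times T$.

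An element fixing $B\times\{1\}$ pointwise lies in $G$ and fixes $B$ pointwise, which gives (F1).

For $u=a_1\cdots a_n$ over $\Sigma'$, let $u^\tau$ be the string $c(\tau,a_1)\,c(\tau\cdot a_1,a_2)\cdots$ of length $n$ over $\Sigma$. The set $B'_u$ contains $B_{u^\tau}\times\{\tau\}$, which contains $(*,\tau)$. So if $h$ fixes $B'_u$ pointwise, then $\tau\cdot h=\tau$ and $c(\tau,h)$ fixes $B_{u^\tau}$ pointwise. Hence $u$ carries $(p,\tau)$ whenever $u^\tau$ carries $p$. To obtain (F2) for $w$ and $(p,\tau)$, cut $w$ at the position that (F2) provides for $w^\tau$ and $p$. ■

### 4.2 Right-Angled Coxeter Groups

A *right-angled Coxeter group* $W$ has a finite generating set $S$, with defining relations $s^2=1$ for all $s\in S$ and $st=ts$ for certain pairs. Omitting the relations $s^2=1$ gives a *right-angled Artin group*.

In this subsection distances refer to the Cayley graph of $(W,S)$, on which $W$ acts on the left. A set of vertices is *convex* if it contains every shortest path between two of its members. Let $W_s$ be the subgroup generated by the elements of $S\setminus\{s\}$ that commute with $s$. We use the following standard facts (Davis, 2008; Haglund, 2008).

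- **(W1)** The edges are partitioned into *walls*. The wall containing $\{h,hs\}$ is $\{\{hg,hgs\}\mid g\in W_s\}$, and is said to have *type* $s$. Deleting a wall leaves two components, its *half-spaces*, and both are convex.
- **(W2)** Each $W_s$ is convex, and $\bigcap_{s\in S}W_s=\{1\}$.
- **(W3)** The distance from a vertex to a non-empty convex set is the number of walls that separate them.

Each of the two sides $hW_s$ and $hsW_s$ of a wall is connected by edges not labelled $s$. A wall therefore lies in one half-space of any other wall of the same type. It follows that, for two walls of the same type, one of the four intersections of their half-spaces is empty.

Fix $\Sigma\subseteq W$, and let $\ell\ge1$ bound the lengths of its elements. One letter of $\Sigma$ may cross many walls. We deal with this by selecting sparse periodic families of walls. The folding action used to select them comes from the study of subgroup separability (Scott, 1978; Haglund, 2008).

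Let $N_s$ be the intersection of all half-spaces that contain the $2\ell$-neighbourhood of $W_s$, or $W$ if there are none. It is convex and invariant under $W_s$. For $v\in N_s$ and $t\in S$, say that $(v,t)$ is *blocked* if $vt\notin N_s$. Put $v\star t=v$ in that case, and $v\star t=vt$ otherwise.

**Lemma 8** *The set of orbits $Q_s=W_s\backslash N_s$ is finite, and $\star$ defines a right action of $W$ on $N_s$ and on $Q_s$. If $t$ and $t'$ are distinct commuting generators, then $(v,t)$ is blocked if and only if $(v\star t',t)$ is blocked.*

**Proof** Let $v\in N_s$, and consider the half-spaces of one type that contain $v$ and miss $W_s$. Any two of them intersect, and so do their complements, so they are nested. The smallest contains a vertex within $2\ell$ of $W_s$, for otherwise its complement would contain $N_s$. There are thus at most $2\ell$ of them. By (W3), $v$ is within $2\ell|S|$ of $W_s$, and so $Q_s$ is finite.

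The last assertion is trivial if $vt'\notin N_s$, so suppose that $v,vt'\in N_s$. If $vt\notin N_s$, some half-space containing $N_s$ omits $vt$. Its wall contains $\{v,vt\}$, hence also $\{vt',vt't\}$, and so $vt't\notin N_s$. The converse is symmetric.

It follows that commuting generators act by commuting maps. Each generator acts by a map whose square is the identity, so we have an action of $W$. It commutes with left multiplication by $W_s$, and therefore passes to $Q_s$. ■

Whether $(v,t)$ is blocked depends only on the class $[v]\in Q_s$ and on $t$. We regard the sets $Q_s$ as disjoint. A *pattern* is a map $\varphi:W\to Q_s$ of the form $\varphi(x)=q\star x$, for some $s\in S$ and $q\in Q_s$. There are finitely many patterns, and $W$ permutes them by $(h\varphi)(x)=\varphi(h^{-1}x)$.

An edge $\{x,xt\}$ is *$\varphi$-blocked* if $(\varphi(x),t)$ is blocked. In that case $\varphi(xt)=\varphi(x)$, so the choice of endpoint does not matter. By Lemma 8 and (W1), the $\varphi$-blocked edges form a union of walls. A *$(\varphi,t)$-region* is a component of the graph obtained by deleting the $\varphi$-blocked walls of type $t$.

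Let $\Omega$ consist of all patterns and all triples $(\varphi,t,C)$ with $C$ a $(\varphi,t)$-region. The group acts on the left, with $h(\varphi,t,C)=(h\varphi,t,hC)$, and we use the right action $p\cdot h=h^{-1}p$. Let $B$ consist of all patterns and of the triples whose region is within distance $\ell$ of $1$. This set is finite. Its translate $xB$ consists of all patterns and of the triples whose region is within $\ell$ of $x$.

The next lemma says that two vertices near a wall share enough regions to determine that wall.

**Lemma 9** *If $x,y\in hN_s$, then every element that fixes $xB\cap yB$ pointwise lies in $hW_sh^{-1}$.*

**Proof** By translation we may assume that $h=1$. Consider the pattern $\varphi(z)=[1]\star z$ with values in $Q_s$. Since $N_s$ is connected, $\varphi(z)=[z]$ for $z\in N_s$. Hence no edge inside $N_s$ is $\varphi$-blocked, while every edge leaving $N_s$ is.

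For $t\in S$, let $C_t$ be the $(\varphi,t)$-region containing $N_s$. All the triples $(\varphi,t,C_t)$ lie in $xB\cap yB$. Moreover $\bigcap_tC_t=N_s$. Indeed, if $z\notin N_s$, a shortest path from $1$ to $z$ leaves $N_s$ by an edge with some label $t$. The wall of this edge is $\varphi$-blocked and separates $1$ from $z$, so $z\notin C_t$.

If $g$ fixes all these triples, then $g\varphi=\varphi$ and $gN_s=N_s$. Thus $g\in N_s$ and $[g]=\varphi(g)=(g\varphi)(g)=[1]$, which means that $g\in W_s$. ■

**Lemma 10** *Every right-angled Coxeter group is framed.*

**Proof** We show that $B$ is a frame for $\Sigma$. Condition (F1) follows from (W2) and Lemma 9 with $x=y=h=1$.

For (F2), let $w$ have length $n\ge2$, let $x_0=1,x_1,\dots,x_n$ be the values of its prefixes, and let $p\in B_w=x_0B\cap x_nB$. We need an index $0<i<n$ such that the pointwise stabilisers of $x_0B\cap x_iB$ and of $x_iB\cap x_nB$ both fix $p$. If $p\in x_iB$ for some such $i$, that index will do. This covers the patterns. So let $p=(\varphi,t,C)$, where $C$ is farther than $\ell$ from each of $x_1,\dots,x_{n-1}$.

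Join consecutive vertices $x_i$ by shortest paths. Every vertex of the resulting path is within $\ell$ of one of $x_1,\dots,x_{n-1}$, so the path avoids $C$.

Form the graph whose vertices are the $(\varphi,t)$-regions and whose edges are the $\varphi$-blocked walls of type $t$. It is well defined, since each side of such a wall lies in one region. It is a tree, since it is connected and each wall separates. Our path projects to a walk in this tree that avoids $C$. Hence a single wall adjacent to $C$ separates $C$ from the whole path. Let $hW_t$ be the side of this wall that lies in $C$.

Every path from $x_0$ or $x_n$ to $C$ meets $hW_t$. So $x_0$ and $x_n$ are within $\ell$ of $hW_t$, and $x_1$ is within $2\ell$. All three lie in $hN_t$.

Let $g$ fix $x_0B\cap x_1B$ or $x_1B\cap x_nB$ pointwise. By Lemma 9, $gh\in hW_t\subseteq C$. Also $g\varphi=\varphi$, because both sets contain every pattern. Thus $gC$ is a $(\varphi,t)$-region that meets $C$, and so $gC=C$. The index $i=1$ therefore satisfies (F2). ■

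### 4.3 Thompson's Group V

The group $V$ acts on the right on infinite binary sequences. An element is given by a bijection between two finite complete prefix codes, and replaces the prefix in the first code by its partner in the second. As in Lehnert and Schweitzer (2007), we view these replacements as operations on a stack. The points of our frame follow a whole set of sequences at once.

**Lemma 11** *The group $V$ is framed.*

**Proof** Given $\Sigma$, let $k\ge1$ bound the lengths of all the code words defining its elements. For $a\in\Sigma$ and a binary word $\alpha$ with $|\alpha|\ge k$, there is a word $\alpha\cdot a$ such that $a$ maps $\alpha\xi$ to $(\alpha\cdot a)\xi$ for every sequence $\xi$. Its length differs from $|\alpha|$ by at most $k$, and $(\alpha\eta)\cdot a=(\alpha\cdot a)\eta$ for every word $\eta$.

Let $\Omega$ be the set of all maps from sequences to sequences, with $V$ acting by post-composition. Let $p_\alpha$ be the map $\xi\mapsto\alpha\xi$, and put $B=\{p_\alpha\mid|\alpha|\le4k\}$. Only the identity fixes $p_\lambda$, so (F1) holds. We use two observations:

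1. an element that fixes $p_\alpha$ fixes every $p_{\alpha\eta}$;
2. an element that fixes $p_{\alpha\eta}$ for all $\eta$ of length $k$ fixes $p_\alpha$.

Let $w=a_1\cdots a_n$, with $n\ge2$, map $p_\alpha\in B$ to $p_\beta\in B$. Since $B_{u^{-1}}=B_uu$, a string $u$ carries $p$ if and only if $u^{-1}$ carries $pu$. We may therefore replace $w$ by $w^{-1}$ if necessary, and assume that $|\alpha|\ge|\beta|$. Put $v=a_2\cdots a_n$.

Suppose first that $|\alpha|\le2k$. For every $\eta$ of length $k$, the words $\alpha\eta$, $(\alpha\eta)\cdot a_1$ and $\beta\eta$ have length at most $4k$. Hence $p_{\alpha\eta}\in B_{a_1}$ and $p_{\alpha\eta}a_1\in B_v$. By the second observation and its conjugate by $a_1$, the letter $a_1$ carries $p_\alpha$ and $v$ carries $p_\alpha a_1$.

Suppose now that $|\alpha|>2k$. Put $\alpha_0=\alpha$ and compute $\alpha_i=\alpha_{i-1}\cdot a_i$ for $i=1,2,\dots$, stopping as soon as $|\alpha_i|\le4k$ or $i=n$. If we stop at some $i<n$, then $p_{\alpha_i}\in B$ and we cut there.

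Otherwise $\alpha_1,\dots,\alpha_{n-1}$ are all longer than $4k$, and $\alpha_n=\beta$. Write $\alpha=\alpha_0'\eta$ with $|\eta|=k$. By induction $\alpha_i=\alpha_i'\eta$, where $\alpha_i'=\alpha_{i-1}'\cdot a_i$, since $|\alpha_{i-1}'|\ge k$ at every step. The words $\alpha_0'$, $\alpha_1'$ and $\alpha_n'$ have length at most $4k$. Thus $p_{\alpha_0'}\in B_{a_1}$ and $p_{\alpha_1'}\in B_v$. By the first observation, $a_1$ carries $p_\alpha$ and $v$ carries $p_{\alpha_1}$. ■

### 4.4 The Existence Result

The first main result now follows.

**Theorem 12** *Let $G$ be a finitely generated group that virtually embeds in a right-angled Artin group or in $V$. For every finite generating set $\Sigma$ closed under inverses, there are subgroups $H_0=\{1\},H_1,\dots,H_m$ such that $L(H_0,\dots,H_m)$ has an exact CBFG. In particular, the word problem of $G$ is a conjunctive language.*

**Proof** Every right-angled Artin group embeds in a right-angled Coxeter group (Davis and Januszkiewicz, 2000). So $G$ is framed by Lemmas 7, 10 and 11, and Lemma 6 applies.

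A CBFG becomes a conjunctive grammar (Okhotin, 2001) on taking one non-terminal for each feature and one for each conjunction of features. In the grammar of Lemma 6, the conjunction of all the features $[p,p]$ defines the word problem. ■

## 5. Limits on Expressiveness

We now show that an exact scaffold can constrain the geometry of the group. As in Muller and Schupp (1983), a derivation has to cut a long loop somewhere. The difficulty is that different features of one string may come from different cuts. We isolate a single cut by comparing the loop with a path that fails to close.

### 5.1 A Separation Lemma

**Lemma 13** *Let $L$ be an exact tame scaffold for $G$, and let $g\in G$ have infinite order. There are a set $U\subseteq G$ and a number $M$ such that:*

1. *every path in the Cayley graph from $g^{-a}$ to $g^b$, with $a,b\ge0$ and $a+b\ge1$, meets $U$;*
2. *every coset $\langle g\rangle z$ contains at most $M$ elements of $U$;*
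3. *if $L$ is a coset scaffold, then $U$ is contained in finitely many cosets $H_jh_j$ with $H_j\cap\langle g\rangle=\{1\}$.*

**Proof** Take an exact CBFG for $L$ with features $F$, and a context $(l_0,r_0)$ whose section is $\{1\}$. Let $\mathcal X$ be the finite family of sections $X_{(ll',r'r)}$, where $(l,r)\in F$, $l'$ is a suffix of $l_0$ and $r'$ is a prefix of $r_0$. Choose $\gamma\in\Sigma^+$ with value $g$, and let $D$ be the set of values of its prefixes. By tameness there is $m\ge1$ such that

$$d^{-1}g^kd'\in X\iff d^{-1}g^{k+m}d'\in X\qquad(k\ge m,\ \ d,d'\in D,\ \ X\in\mathcal X).\tag{1}$$

Call $(x,y,X)$ *critical* if $X\in\mathcal X$, $x=g^{-i}d$ and $y=g^jd'$ for some $i,j\ge0$ and $d,d'\in D$, and

$$x^{-1}y\in X,\qquad x^{-1}g^my\notin X.$$

By (1) this forces $i+j<m$, so there are finitely many critical triples. It also forces $x^{-1}g^{km}y\notin X$ for all $k\ge1$.

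For a critical triple, let $Y$ and $Z$ be intersections of members of $\mathcal X$ with $YZ\subseteq X$, the empty intersection being $G$. Form the set

$$P=\{z\in G\mid x^{-1}z\in Y,\ z^{-1}y\in Z\}.$$

Let $U$ be the union of these finitely many sets.

*Property 1.* Let $\mu$ be the label of the path. We may assume that $|\mu|\ge2$, by replacing $\mu$ with $\mu\mu^{-1}\mu$. Put $\mu'=\gamma^m\mu$. Then

$$l_0\gamma^{-a}\mu\gamma^{-b}r_0\in L,\qquad l_0\gamma^{-a}\mu'\gamma^{-b}r_0\notin L.$$

We can therefore choose a suffix $s$ of $l_0\gamma^{-a}$ and a prefix $t$ of $\gamma^{-b}r_0$, with $|s|+|t|$ least, such that some feature $(l,r)$ lies in $F_L(s\mu t)\setminus F_L(s\mu't)$. By exactness, this feature is supplied by a production $F_0\to F_1F_2$ at a cut of $s\mu t$.

The cut is strictly inside $\mu$. Otherwise one of the two parts would contain $\mu$, and by minimality would keep all its features when $\mu$ is replaced by $\mu'$. The same production would then give $(l,r)$ to $s\mu't$.

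Write $s=l's'$ and $t=t'r'$, where $l'$ and $r'$ are the portions inside $l_0$ and $r_0$. On the loop from $1$ labelled $\gamma^{-a}\mu\gamma^{-b}$, let $x$ be the vertex where $s'$ starts, $y$ the vertex where $t'$ ends, and $z$ the vertex at the cut. The strings $s'\mu t'$ and $s'\mu't'$ have values $x^{-1}y$ and $x^{-1}g^my$. So $(x,y,X)$ is critical for $X=X_{(ll',r'r)}$. Put

$$Y=\bigcap_{(l_1,r_1)\in F_1}X_{(l_1l',\,r_1)},\qquad Z=\bigcap_{(l_2,r_2)\in F_2}X_{(l_2,\,r'r_2)}.$$

Then $x^{-1}z\in Y$ and $z^{-1}y\in Z$. If $u,v\in\Sigma^+$ have values in $Y$ and $Z$, then $l'u$ has the features $F_1$ and $vr'$ has the features $F_2$. By exactness $l'uvr'$ occurs in the context $(l,r)$. Hence $YZ\subseteq X$, and $z\in U$.

*Property 2.* No set $P$ contains both $z$ and $g^{km}z$ with $k\ge1$, since this would give

$$x^{-1}g^{km}y=(x^{-1}g^{km}z)(z^{-1}y)\in YZ\subseteq X.$$

So each $P$ has at most $m$ elements in each coset $\langle g\rangle z$.

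*Property 3.* The set $P=xY\cap yZ^{-1}$ is a Boolean combination of finitely many cosets $H_jh_j$. Choose a positive multiple $n$ of $m$ such that $g^n\in H_j$ whenever $H_j\cap\langle g\rangle\ne\{1\}$. Suppose that $z\in P$ lies in none of the cosets with $H_j\cap\langle g\rangle=\{1\}$. Each of those cosets contains at most one element of $\langle g\rangle z$. So for large $k$, the elements $z$ and $g^{kn}z$ lie in exactly the same cosets $H_jh_j$. Then $g^{kn}z\in P$, which we have just excluded. ■

### 5.2 Three Obstructions

An element $g$ of infinite order is *distorted* if $|g^n|/n\to0$, where $|\cdot|$ denotes distance from $1$ in the Cayley graph. This ratio always converges, by subadditivity.

**Theorem 14** *A group with an exact tame scaffold has no distorted element.*

**Proof** Let $g$ have infinite order, and take a shortest path from $1$ to $g^n$, with $n\ge1$. For each $a$ with $0\le a\le n$, its translate by $g^{-a}$ meets $U$. Each vertex of the path accounts for at most $M$ values of $a$. Hence $n+1\le M(|g^n|+1)$. ■

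**Theorem 15** *Let $G$ have an exact coset scaffold, and let $g$ be a central element of infinite order in a subgroup $K$. Then $K$ has a subgroup of finite index of the form $H\times\langle g\rangle$.*

**Proof** We use the notation of Lemma 13 and its proof. Let $x\in K$, and fix a path $\rho$ from $1$ to $x$. By Property 2, the translates $g^{-n}\rho$ and $g^n\rho$ avoid $U$ when $n$ is large.

Travel from $g^{-n}$ along $g^{-n}\rho$ to $xg^{-n}$, then along $\gamma^{2n}$ to $xg^n$, and then back along $g^n\rho$ to $g^n$. This path meets $U$, necessarily in its middle part. So $g^kx=xg^k\in H_jh_jd^{-1}$ for some $k$, some $j$ and some $d\in D$.

Each set $K\cap H_jh_jd^{-1}$ is empty or a coset of $K_j=K\cap H_j$. Hence $K$ is covered by finitely many cosets of the subgroups $K_j\times\langle g\rangle$. When a group is covered by finitely many cosets, one of the subgroups involved has finite index (Neumann, 1954). ■

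A *Schreier graph* of a finitely generated group $K$ is the quotient $H\backslash K$ of its Cayley graph by a subgroup. It has *more than one end* if its vertices can be divided into two infinite sets with finitely many edges between them. This never happens when $K$ has Kazhdan's property (T) (Niblo and Roller, 1998; see Cornulier, 2013, Section 1.A.3).

The passage from one separating subgroup to such a graph is standard (Sageev, 1995). Lemma 13 gives only a separating union of cosets of several subgroups, so we remove the subgroups one at a time.

**Theorem 16** *Let $G$ have an exact coset scaffold. Every finitely generated subgroup $K$ that contains an element $g$ of infinite order has a Schreier graph with more than one end. In particular, $K$ does not have property (T).*

**Proof** Suppose that $K$ has no such graph. We work in the Cayley graph of $K$ for a finite generating set containing $g$.

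Spell each generator over $\Sigma$, and let $E$ be the set of values of the prefixes of these spellings. By Lemma 13, every path in $K$ from a negative to a positive power of $g$ meets $K\cap UE^{-1}$. This set lies in $K_1D\cup\dots\cup K_tD$, for some finite non-empty $D\subseteq K$ and subgroups $K_j\le K$ that meet $\langle g\rangle$ trivially. This union contains finitely many powers of $g$. Let $A$ be the component of its complement that contains all large positive powers. Then:

> $(*)_t$ For all large $n$ we have $g^n\in A$ and $g^{-n}\notin A$. For some finite non-empty $D$, every edge leaving $A$ has an endpoint in $K_1D\cup\dots\cup K_tD$.

No set satisfies $(*)_0$, because the graph is connected. It is thus enough to turn any set $A$ satisfying $(*)_t$, with $t\ge1$, into one satisfying $(*)_{t-1}$.

Put $H=K_t$. The edges that touch $HD$ form finitely many $H$-orbits, and hence so do the components of $K\setminus HD$. Call a component *deep* if it is not contained in finitely many cosets $Hz$. The component containing the large positive powers of $g$ is deep.

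Suppose that $C$ and $C'$ are distinct deep components, and let $H_C=\{h\in H\mid hC=C\}$. An element of $H$ that maps one edge leaving $C$ to another must preserve $C$. These edges therefore form finitely many $H_C$-orbits. In $H_C\backslash K$, finitely many edges leave the image of $C$. This image is infinite, and its complement contains the infinite image of $C'$. That contradicts our supposition.

So there is exactly one deep component $C$. It is $H$-invariant, and $K\setminus C$ is a finite disjoint union of cosets $Hz_i$. Fix $c\in C$, and define $\sigma:K\to C$ by $\sigma(z)=z$ for $z\in C$ and $\sigma(hz_i)=hc$ for $h\in H$.

This map commutes with the action of $H$, and the edges not contained in $C$ form finitely many $H$-orbits. Hence there is a number $R$ such that, for every edge $\{z,z'\}$, some path in $C$ joins $\sigma(z)$ to $\sigma(z')$ and stays within distance $R$ of $z$.

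Let $A'=\sigma^{-1}(A)$. It agrees with $A$ on $C$, and so on all but finitely many powers of $g$. If $\{z,z'\}$ leaves $A'$, the corresponding path contains an edge leaving $A$. That edge lies in $C$, so it has an endpoint in $K_jD$ for some $j<t$. Thus $z\in K_jD'$, where $D'$ is the $R$-neighbourhood of $D$. The set $A'$ satisfies $(*)_{t-1}$. ■

## 6. Some Families of Groups

For several families the construction and the obstructions meet. In the statements below, existence holds over every finite generating set closed under inverses, and so does non-existence.

**Corollary 17** *A finitely generated virtually nilpotent group has an exact tame scaffold if and only if it is virtually abelian. The Baumslag–Solitar group $\langle a,t\mid ta^mt^{-1}=a^n\rangle$, with $m,n\neq0$, has one if and only if $|m|=|n|$. The same holds for exact coset scaffolds.*

**Proof** Virtually abelian groups are covered by Theorem 12. So are the Baumslag–Solitar groups with $|m|=|n|$, which are virtually the product of a free group with $\mathbb Z$.

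Any other finitely generated virtually nilpotent group contains elements $x,y$ whose commutator $g$ has infinite order and commutes with both. Then $g^{k^2}=[x^k,y^k]$, so $g$ is distorted. If $|m|<|n|$, the identity $a^{n^k}=t^ka^{m^k}t^{-k}$ shows that $a$ is distorted, and the case $|m|>|n|$ is symmetric. Theorem 14 applies. ■

**Corollary 18** *The fundamental group of a closed 3-manifold modelled on one of the eight Thurston geometries has an exact coset scaffold if and only if the geometry is not $\mathrm{Nil}$, $\mathrm{Sol}$ or $\widetilde{\mathrm{SL}}_2$.*

**Proof** We use the descriptions in Scott (1983). For $S^3$, $S^2\times\mathbb R$ and $\mathbb E^3$ the group is virtually abelian. For $\mathbb H^2\times\mathbb R$ it is virtually the product of a closed hyperbolic surface group with $\mathbb Z$. Closed hyperbolic surface groups and closed hyperbolic 3-manifold groups virtually embed in right-angled Artin groups (Haglund and Wise, 2008; Agol, 2013). Theorem 12 therefore covers five geometries.

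The case $\mathrm{Nil}$ falls under Corollary 17. For $\mathrm{Sol}$, the group contains $\mathbb Z^2\rtimes_A\mathbb Z$ with $\det A=1$ and $|\operatorname{tr}A|>2$. The identity $\operatorname{tr}(A^k)v=A^kv+A^{-k}v$ shows that every non-zero $v\in\mathbb Z^2$ is distorted, and Theorem 14 applies.

For $\widetilde{\mathrm{SL}}_2$, the group contains a central extension of a closed orientable surface group by $\mathbb Z$ with non-zero Euler number. Restricting to a subgroup of finite index in the surface group multiplies this number by the index. The extension thus splits over no such subgroup, and Theorem 15 applies. ■

**Corollary 19** *A word-hyperbolic group that acts properly and cocompactly on a CAT(0) cube complex has an exact coset scaffold, and so does every finitely generated Coxeter group. An infinite word-hyperbolic group with property (T) has none.*

**Proof** The groups in the first sentence virtually embed in right-angled Artin groups (Agol, 2013; Haglund and Wise, 2008, 2010). An infinite word-hyperbolic group has an element of infinite order, so the second sentence follows from Theorem 16. ■

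## 7. Discussion and Conclusion

We consider the results from the standpoint of each of the two subjects involved.

### 7.1 Grammatical Inference

Clark et al. (2010) suggested that the need for supporting sublanguages may explain why non context-free phenomena are rare. Among word problems, the support can often be found inside the structure being described. Finitely many subgroups suffice even when the word problem is not multiple context-free, or is not an intersection of finitely many context-free languages. By Yoshinaka (2019), each of these scaffolds belongs to a distributionally learnable class.

The requirement is nevertheless a real restriction. The word problem of the integer Heisenberg group is decided by multiplying $3\times3$ matrices, yet no tame scaffold makes it exact.

### 7.2 Group Theory

With no support, an exact CBFG forces the group to be virtually free. Subgroups as features reach the groups that virtually embed in right-angled Artin groups. They also reach the infinite simple group $V$, so an exact coset scaffold does not imply residual finiteness.

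Three points remain open. First, our obstructions assume tameness or cosets, and we do not know whether they hold for arbitrary scaffolds. In particular, they do not show that any word problem fails to be conjunctive. Secondly, they need an element of infinite order, and say nothing about infinite torsion groups. Finally, Corollary 19 leaves open whether every word-hyperbolic group with an exact coset scaffold acts properly and cocompactly on a CAT(0) cube complex.
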